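\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\emp}{\emptyset}
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Convex Sets Whose Quasi-Relative Interior Commutes\\ with All Continuous Linear Mappings}
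\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} This paper studies the convex sets $\Omega$ in Banach spaces, with nonempty quasi-relative interior, that satisfy $A(\qri(\Omega))=\qri(A(\Omega))$ for every continuous linear mapping $A$. The formula holds for all injective $A$ exactly when the tangent cones to $\Omega$ at its proper support points are weakly locally compact. The same condition in quotient spaces gives an exact criterion for arbitrary $A$. Every nonempty compact convex set lies, up to an arbitrarily small dilation, between a set with this property and a homothetic copy of it. On the other hand, a closed, infinite-dimensional, nonaffine set with this property is never quasi-regular, and if it is separable, then its proper support points lie in countably many finite-dimensional faces. A nonzero Banach space is the closed affine hull of a proper closed convex subset with this property if and only if it is weakly compactly generated.}

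\section{Introduction}

Much of the calculus of relative interiors in finite dimensions rests on the identity $A(\ri(\Omega))=\ri(A(\Omega))$, which holds for every convex set $\Omega$ and every linear mapping $A$; see \cite[Theorem~6.6]{r}. In infinite dimensions the relative interior is often empty, and Borwein and Lewis \cite{bl} replaced it by the {\em quasi-relative interior}. The corresponding identity is
\begin{equation}\label{main}
A\big(\qri(\Omega)\big)=\qri\big(A(\Omega)\big).
\end{equation}
It is a theorem of the alternative. If the system $Ax=y$, $x\in\Omega$ is solvable, then \eqref{main} says that either it has a solution in $\qri(\Omega)$, or some continuous functional properly separates $y$ from $A(\Omega)$.

Borwein and Lewis proved that the inclusion ``$\subset$'' always holds, and that equality holds if $\qri(\Omega)\ne\emp$ and $A$ has finite rank. Answering a question of Borwein and Goebel \cite{BG}, Z\u{a}linescu \cite{z} showed that equality can fail for the addition mapping. Cuong, Mordukhovich, and Nam \cite{cmn} called a convex set {\em quasi-regular} if its quasi-relative and intrinsic relative interiors agree. They proved \eqref{main} when $A(\Omega)$ is quasi-regular and $\Omega$ has nonempty intrinsic relative interior \cite[Theorem~5.1]{cmn}, and they obtained results on convex graphs and proper separation under assumptions of the same type. Quasi-regularity was subsequently applied to Fenchel duality \cite{cmns} and to generalized convexity \cite{lmn}.

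The assumptions just mentioned concern the image $A(\Omega)$, so they have to be checked for each $A$. Here we ask for which sets $\Omega$ all such assumptions can be dropped. We call these sets {\em linearly stable}. One might expect closed convex bodies to be the first examples, but the situation is the opposite. The closed unit ball of an infinite-dimensional Banach space is never linearly stable. The set
\begin{equation}\label{l1}
\Big\{x\in\ell^2\;\Big|\;\sum_{k=1}^\infty|x_k|\le 1\Big\},
\end{equation}
which illustrates the failure of quasi-regularity in \cite[Example~3.2]{cmn}, is linearly stable.

Our main results for a convex subset $\Omega$ of a Banach space with $\qri(\Omega)\ne\emp$ are as follows.
\begin{itemize}
\item Formula \eqref{main} holds for all injective $A$ if and only if the tangent cone to $\Omega$ at each point of $\Omega\setminus\qri(\Omega)$ is weakly locally compact. There is an exact criterion of the same form for each prescribed kernel, and hence for linear stability (Theorems~\ref{inj} and \ref{ker}).
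\item If $\Omega$ is closed and its cones of feasible directions at these points are closed and weakly locally compact, then $\Omega$ is linearly stable (Theorem~\ref{suff}). For every compact convex $K$ with $0\in\qri(K)$ and every $\ve>0$, there is such a set between $K$ and $(1+\ve)K$ (Theorem~\ref{approx}).
\item If $\Omega$ is closed, linearly stable, infinite-dimensional, and not affine, then it is not quasi-regular. If it is also separable, then $\Omega\setminus\qri(\Omega)$ is a countable union of finite-dimensional faces (Theorem~\ref{nec}).
\end{itemize}
We also characterize weakly compactly generated spaces through linear stability (Theorem~\ref{wcg}).

The positive results cover cases that \cite[Theorem~5.1]{cmn} cannot reach: the image in a Banach space of a weakly compact linearly stable set is quasi-regular only if it is finite-dimensional. The negative results show that a version of that theorem without assumptions on $A$ is possible only for sets of a very special shape. Our tools are basic sequences, Baire category, and two ideas from the theory of polyhedral Banach spaces \cite{dfh,gm,ha}, which are credited where they are used.

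Section~2 collects the preliminaries, and Section~3 contains the exact criteria. Sufficient conditions, with applications to graphs and separation, are given in Section~4. Section~5 treats the structure, existence, and density of linearly stable sets. Section~6 shows that our sufficient condition is not necessary, that our necessary conditions are not sufficient, and that linear stability cannot be tested on mappings with finite-dimensional kernels.

\section{Preliminaries}

All spaces are real, and locally convex topological vector (LCTV) spaces are Hausdorff. Throughout the paper, $X$ is a Banach space with closed unit ball $\B$ and unit sphere $\Sp$. An {\em operator} is a continuous linear mapping, and its target is an arbitrary LCTV space unless stated otherwise. The dimension of a convex set is that of its affine hull.

Let $\Omega$ be a convex subset of an LCTV space. For $x\in\Omega$, the {\em cone of feasible directions} is $\cone(\Omega-x):=\{t(u-x)\;|\;t\ge0,\;u\in\Omega\}$, and the {\em tangent cone} $T(x;\Omega)$ is its closure. Put
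\begin{align*}
\iri(\Omega)&:=\big\{x\in\Omega\;\big|\;\cone(\Omega-x)\text{ is a subspace}\big\},\\
\qri(\Omega)&:=\big\{x\in\Omega\;\big|\;T(x;\Omega)\text{ is a subspace}\big\}.
\end{align*}
The set $\Omega$ is {\em quasi-regular} if these two sets agree. This is so whenever its interior $\ri(\Omega)$ relative to the closed affine hull is nonempty; see \cite[Theorem~3.8(c)]{cmn}. The points of $\Omega\setminus\qri(\Omega)$ are called {\em proper support points}. A {\em proper exposed face} of $\Omega$ is a nonempty set consisting of all maximizers over $\Omega$ of a continuous linear functional that is not constant on $\Omega$.

The following facts are standard; see \cite{bl,z}.
\begin{itemize}
\item[(Q1)] A point $x\in\Omega$ belongs to $\qri(\Omega)$ if and only if every continuous linear functional attaining its maximum over $\Omega$ at $x$ is constant on $\Omega$.
\item[(Q2)] If $x_0\in\qri(\Omega)$, $x\in\Omega$, and $0\le t<1$, then $(1-t)x_0+tx\in\qri(\Omega)$. Thus $\qri(\Omega)$ is convex, and it is dense in $\Omega$ when nonempty.
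\item[(Q3)] $A(\qri(\Omega))\subset\qri(A(\Omega))$ for every operator $A$.
\item[(Q4)] If $\Theta$ is convex and $\Omega\subset\Theta\subset\overline\Omega$, then $\qri(\Omega)\subset\qri(\Theta)$.
\end{itemize}
We also need two simple consequences of them.
\begin{itemize}
\item[(Q5)] If $\qri(\Omega)\ne\emp$ and $A(\Omega)$ is finite-dimensional, then \eqref{main} holds.
\item[(Q6)] If $x_0\in\qri(\Omega)$ and $x\in\Omega$, then $x\in\qri(\Omega)$ if and only if $x-x_0\in T(x;\Omega)$.
\end{itemize}
For (Q5), note that $A(\qri(\Omega))$ is a dense convex subset of $A(\Omega)$, so it contains $\ri(A(\Omega))$. In (Q6), necessity is clear. Conversely, if $x-x_0\in T(x;\Omega)$, then a functional maximized over $\Omega$ at $x$ is also maximized at $x_0$, and (Q1) applies.

\begin{Definition}{\bf(weakly locally compact cones).}
A closed convex cone $K\subset X$ is {\sc weakly locally compact} {\rm(WLC)} if $K\cap\B$ is weakly compact and the origin is not in the weak closure of $K\cap\Sp$.
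\end{Definition}

Closedness is always part of the term WLC. The second condition means that every bounded weakly null net in $K$ is norm null. Closed convex subcones and finite products of WLC cones are WLC, and a WLC cone contains no infinite-dimensional subspace.

The Kadets--Pe\l czy\'nski theorem \cite[Theorem~1.5.6]{ak} states that a bounded subset of $X$ at a positive distance from the origin contains no basic sequence if and only if its weak closure is weakly compact and misses the origin. Applied to $K\cap\Sp$, it shows that
\begin{equation}\label{kp}
\text{a closed convex cone is WLC if and only if it contains no basic sequence.}
\end{equation}

The next lemma is a version of Dieudonn\'e's closedness criterion \cite{d}. We include its short proof.

\begin{Lemma}{\bf(closed images of cones).}\label{closed}
Let $K\subset X$ be a WLC cone, and let $A\colon X\to Y$ be an operator such that $K\cap\ker A$ is a subspace. Then $A(K)$ is closed.
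\end{Lemma}
{\bf Proof.} The subspace $F:=K\cap\ker A$ is finite-dimensional, so it has a closed complement $Z$. Put $K':=K\cap Z$. Then $K=F+K'$, $A(K)=A(K')$, and $K'\cap\ker A=\{0\}$. We may assume that $K'\ne\{0\}$. The weak closure $D$ of $K'\cap\Sp$ is a weakly compact subset of $K'\setminus\{0\}$. Hence $C:=A(D)$ is weakly compact, $0\notin C$, and $A(K)=\{tc\;|\;t\ge0,\;c\in C\}$.

Let a net $t_ic_i$ in this set converge to $y$. Passing to a subnet, we have $c_i\to c\in C$ weakly. Choose $y^*\in Y^*$ with $\la y^*,c\ra=1$. Then $t_i\to t:=\la y^*,y\ra$, and so $y=tc\in A(K)$. \h

\section{Exact Criteria for Preserving Quasi-Relative Interiors}

We begin with the property studied in this paper.

\begin{Definition}{\bf(linear stability).}
A convex set $\Omega\subset X$ is {\sc linearly stable} if $\qri(\Omega)\ne\emp$ and \eqref{main} holds for every operator $A$ from $X$ into an LCTV space.
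\end{Definition}

Nonempty affine sets and nonempty finite-dimensional convex sets are linearly stable. If $\Omega$ is linearly stable and $A$ is an operator into a Banach space, then $A(\Omega)$ is linearly stable as well, because $\qri(BA(\Omega))=BA(\qri(\Omega))=B(\qri(A(\Omega)))$ for every operator $B$.

The first theorem identifies the proper support points that survive every weakening of the topology. The set need not be closed.

\begin{Theorem}{\bf(support points under injective operators).}\label{inj}
Let $\Omega\subset X$ be convex with $\qri(\Omega)\ne\emp$, and let $x\in\Omega\setminus\qri(\Omega)$. The following are equivalent:\\[1ex]
{\rm(a)} The cone $T(x;\Omega)$ is WLC.\\
{\rm(b)} $Ax\notin\qri(A(\Omega))$ for every injective operator $A$ from $X$ into an LCTV space.\\
{\rm(c)} $Ax\notin\qri(A(\Omega))$ for every injective operator $A$ from $X$ into a Banach space.
\end{Theorem}
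{\bf Proof.} Fix $x_0\in\qri(\Omega)$, and put $d:=x-x_0$ and $T:=T(x;\Omega)$. By (Q6) we have $d\notin T$. By (Q3) and (Q6), every operator $A$ satisfies
\begin{equation}\label{test}
Ax\in\qri\big(A(\Omega)\big)\iff Ad\in T\big(Ax;A(\Omega)\big)=\overline{A(T)}.
\end{equation}

(a)$\Longrightarrow$(b): If $A$ is injective, then $Ad\notin A(T)$, and $A(T)$ is closed by Lemma~\ref{closed}.

(b)$\Longrightarrow$(c): This is obvious.

(c)$\Longrightarrow$(a): Suppose that $T$ is not WLC. By \eqref{kp} it contains a normalized basic sequence $\{v_n\}$. By the principle of small perturbations \cite[Theorem~1.3.9]{ak}, the vectors
\[
w_n:=v_n-\ve_nd
\]
form a basic sequence if the numbers $\ve_n>0$ have a sufficiently small sum. Let $W$ be their closed linear span, and let $w_n^*\in W^*$ be the coordinate functionals. Choose $\delta_n>0$ with $\delta_n\|w^*_n\|\le2^{-n}$ and $\delta_n\le\ve_n/n$, and define
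\[
p(w):=\sum_{n=1}^\infty\delta_n|\la w_n^*,w\ra|\quad(w\in W),\qquad
|u|:=\inf_{w\in W}\big(\|u-w\|+p(w)\big)\quad(u\in X).
\]
Then $p$ is a continuous norm on $W$, and $|\cdot|$ is a seminorm on $X$ dominated by $\|\cdot\|$. If $|u|=0$, there are $u_k\in W$ with $\|u-u_k\|\to0$ and $p(u_k)\to0$. Hence $u\in W$ and $p(u)=0$, so $u=0$. Thus $|\cdot|$ is a norm.

Let $Y$ be the completion of $(X,|\cdot|)$, and let $A\colon X\to Y$ be the inclusion. We have $v_n/\ve_n\in T$ and
\[
\Big|\frac{v_n}{\ve_n}-d\Big|=\frac{|w_n|}{\ve_n}\le\frac{\delta_n}{\ve_n}\le\frac1n.
\]
Therefore $Ad\in\overline{A(T)}$, and (c) fails by \eqref{test}. \h

If $X$ is separable, it suffices in (c) to use compact injective operators into $\ell^2$. Indeed, the space $Y$ above is then separable, so we may compose $A$ with a compact injection of $Y$ into $\ell^2$ and apply (Q3).

\begin{Theorem}{\bf(operators with a prescribed kernel).}\label{ker}
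Let $\Omega\subset X$ be convex with $\qri(\Omega)\ne\emp$. Let $L$ be a closed subspace of $X$, and let $q\colon X\to X/L$ be the quotient mapping. The following are equivalent:\\[1ex]
{\rm(a)} The cone $T(qx;q(\Omega))$ is WLC whenever $x\in\Omega$ and $(x+L)\cap\qri(\Omega)=\emp$.\\
{\rm(b)} Formula \eqref{main} holds for every operator with kernel $L$ into an LCTV space.\\
{\rm(c)} Formula \eqref{main} holds for every operator with kernel $L$ into a Banach space.\\[1ex]
In particular, $\Omega$ is linearly stable if and only if {\rm(a)} holds for every closed subspace $L$.
\end{Theorem}
{\bf Proof.} The operators with kernel $L$ are the compositions $A=Bq$, where $B$ is an injective operator on $X/L$. For such $A$ and $x\in\Omega$, the conditions $Ax\notin A(\qri(\Omega))$ and $(x+L)\cap\qri(\Omega)=\emp$ are equivalent. Note also that $\qri(q(\Omega))\ne\emp$ by (Q3).

(a)$\Longrightarrow$(b): Let $x\in\Omega$ and $Ax\notin A(\qri(\Omega))$. If $qx\in\qri(q(\Omega))$, then the WLC cone $T(qx;q(\Omega))$ is a subspace, and so $q(\Omega)$ is finite-dimensional. Then (Q5) gives $qx\in q(\qri(\Omega))$, a contradiction. Hence $qx$ is a proper support point of $q(\Omega)$, and Theorem~\ref{inj} yields $Ax\notin\qri(A(\Omega))$. Together with (Q3), this proves \eqref{main}.

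(b)$\Longrightarrow$(c): This is obvious.

(c)$\Longrightarrow$(a): For $x$ as in (a), we have $Bqx\notin\qri(Bq(\Omega))$ for every injective operator $B$ into a Banach space, including the identity of $X/L$. Apply Theorem~\ref{inj} to $q(\Omega)$ and $qx$. \h

\section{Sufficient Conditions for Linear Stability}

We now turn to conditions that involve only the set $\Omega$ and not its quotients. They rest on the following lemma.

\begin{Lemma}{\bf(fibers consisting of support points).}\label{fiber}
Let $\Omega\subset X$ be closed and convex with $\qri(\Omega)\ne\emp$.\\[1ex]
{\rm(a)} If $\Phi\subset\Omega$ is closed and convex and $T(u;\Omega)$ is WLC for all $u\in\Phi$, then $\Phi$ is finite-dimensional.\\
{\rm(b)} Let $A$ be an operator, and let $y\in A(\Omega)\setminus A(\qri(\Omega))$. If $\cone(\Omega-x)$ is WLC for every $x\in\Omega\cap A^{-1}(y)$, then $y\notin\qri(A(\Omega))$.
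\end{Lemma}
{\bf Proof.} (a) Suppose that $\Phi$ contains an infinite affinely independent sequence $\{u_n\}$. Choose $\lambda_n>0$ with $\sum_n\lambda_n=1$ and $\sum_n\lambda_n\|u_n\|<\infty$, and put $u:=\sum_n\lambda_nu_n\in\Phi$. For each $n$ we can write $u=\lambda_nu_n+(1-\lambda_n)u_n'$ with $u'_n\in\Phi$. Hence $\pm(u_n-u)\in T(u;\Omega)$ for all $n$. This cone therefore contains an infinite-dimensional subspace, a contradiction.

(b) By (a), the fiber $\Phi:=\Omega\cap A^{-1}(y)$ is finite-dimensional. Take $x\in\ri(\Phi)$, and put $K:=\cone(\Omega-x)$. Then $K\cap\ker A=\cone(\Phi-x)$ is a subspace. By Lemma~\ref{closed}, the cone $A(K)=\cone(A(\Omega)-y)$ is closed.

Suppose that $y\in\qri(A(\Omega))$, so that $A(K)$ is a subspace. Fix $x_0\in\qri(\Omega)$. Then $y-Ax_0=t(Au-y)$ for some $t\ge0$ and $u\in\Omega$. The point $(x_0+tu)/(1+t)$ belongs to $\qri(\Omega)$ by (Q2) and is mapped to $y$. This contradicts the choice of $y$. \h

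Part (b) and (Q3) immediately give the main sufficient condition.

\begin{Theorem}{\bf(linear stability via feasible directions).}\label{suff}
Let $\Omega\subset X$ be closed and convex with $\qri(\Omega)\ne\emp$. If $\cone(\Omega-x)$ is closed and weakly locally compact for every $x\in\Omega\setminus\qri(\Omega)$, then $\Omega$ is linearly stable.
\end{Theorem}

The next theorem supplies many such sets. Its hypothesis is modeled on the condition of Gleit and McGuigan \cite{gm} on accumulation points of the extreme points of a dual unit ball. A {\em weak accumulation point} of $S$ is a point all of whose weak neighborhoods contain infinitely many points of $S$.

\begin{Theorem}{\bf(linear stability of convex hulls).}\label{hull}
Let $S\subset X$ be weakly compact, and let $\Omega:=\overline{\co}(S)$. Suppose that $\qri(\Omega)$ is nonempty and contains all weak accumulation points of $S$. Then $\Omega$ is weakly compact and satisfies the assumptions of Theorem~{\rm\ref{suff}}. Hence it is linearly stable.
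\end{Theorem}
{\bf Proof.} Weak compactness follows from Krein's theorem. Let $x\in\Omega\setminus\qri(\Omega)$, and let $x^*\in X^*$ be nonconstant on $\Omega$ and attain its maximum $\alpha$ over $\Omega$ at $x$. There is no sequence of distinct points $s_n\in S$ with $\la x^*,s_n\ra\to\alpha$, since a weak cluster point of it would be a maximizer lying in $\qri(\Omega)$. Consequently, the set $S_0:=\{s\in S\;|\;\la x^*,s\ra=\alpha\}$ is finite, and there is $\beta<\alpha$ such that $x^*\le\beta$ on the nonempty weakly compact set $D:=\overline{\co}(S\setminus S_0)$.

We have $\Omega=\co(S_0\cup D)$. Let $P$ be the closed finite-dimensional convex cone generated by $S_0-x$. Then $K:=\cone(\Omega-x)$ consists of the vectors
\[
v=p+t(d-x),\qquad p\in P,\quad t\ge0,\quad d\in D,
\]
and in each such representation we have
\begin{equation}\label{tbound}
t(\alpha-\beta)\le-\la x^*,v\ra.
\end{equation}
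For $v\in K\cap\B$, this bounds $t$ and then $\|p\|$ by a constant $M$. Thus $K\cap\B$ is the intersection of $\B$ with the weakly compact set $(P\cap M\B)+[0,M](D-x)$. So $K\cap\B$ is weakly compact, and $K$ is closed.

If a net $v_i=p_i+t_i(d_i-x)$ in $K$ is weakly null, then $t_i\to0$ by \eqref{tbound}. Hence $p_i\to0$ weakly, and therefore in norm. It follows that $\|v_i\|\to0$, so $K$ is WLC. \h

\begin{Example}{\bf(symmetric hulls of weakly null families).}\label{null}
{\rm Let $\{x_\gamma\}_{\gamma\in\Gamma}\subset X$ satisfy $(\la x^*,x_\gamma\ra)_{\gamma}\in c_0(\Gamma)$ for every $x^*\in X^*$. The set $S:=\{0\}\cup\{\pm x_\gamma\;|\;\gamma\in\Gamma\}$ is weakly compact and has no weak accumulation point other than $0$. By symmetry, $0\in\qri(\overline{\co}(S))$. Hence $\overline{\co}(S)$ is linearly stable. Taking the unit vectors of $\ell^2$ gives the set \eqref{l1}.}
\end{Example}

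We obtain in this way counterparts of \cite[Theorems~4.3(b) and 5.3]{cmn} in which quasi-regularity plays no role.

\begin{Corollary}{\bf(quasi-relative interiors of convex graphs).}\label{graph}
Let $F\colon X\rightrightarrows Y$ be a set-valued mapping between Banach spaces whose graph is convex and linearly stable. Then
\[
\qri\big(\gph(F)\big)\supset\big\{(x,y)\;\big|\;x\in\qri\big(\dom(F)\big),\;y\in\qri\big(F(x)\big)\big\}.
\]
\end{Corollary}
{\bf Proof.} Let $(x,y)$ belong to the right-hand side. Formula \eqref{main} for the projection onto $X$ gives $y_0$ with $(x,y_0)\in\qri(\gph(F))$. If $(x^*,y^*)$ is maximized over $\gph(F)$ at $(x,y)$, then $y^*$ is constant on $F(x)$. Thus $(x^*,y^*)$ is also maximized at $(x,y_0)$, and so it is constant on $\gph(F)$. Now apply (Q1). \h

\begin{Corollary}{\bf(proper separation).}
Let $\Omega_1,\Omega_2\subset X$ satisfy the assumptions of Theorem~{\rm\ref{suff}}, have a common point, and have the same closed affine hull. Then they are properly separated if and only if
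\[
\Omega_1\cap\qri(\Omega_2)=\qri(\Omega_1)\cap\Omega_2=\emp.
\]
\end{Corollary}
{\bf Proof.} Assume that both intersections are empty. Put $\Omega:=\Omega_1\times\Omega_2$ and $A(x_1,x_2):=x_1-x_2$. Then $\qri(\Omega)=\qri(\Omega_1)\times\qri(\Omega_2)$ misses $\ker A$. At each point of $\Omega\cap\ker A$, the cone of feasible directions is a product of two WLC cones. Lemma~\ref{fiber}(b) gives $0\notin\qri(\Omega_1-\Omega_2)$, which means proper separation by (Q1).

Conversely, a properly separating functional is nonconstant on the common closed affine hull, and hence on both sets. At every common point it attains its maximum over one set and its minimum over the other. So both intersections are empty by (Q1). \h

\section{Structure, Existence, and Density of Linearly Stable Sets}

In finite dimensions, linear stability places no restriction on the shape of a nonempty convex set. The next theorem shows how different the infinite-dimensional case is.

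We use two classical results; see \cite{ph}. Mazur's theorem says that a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense set. The Bishop--Phelps theorem says that the points of a closed convex subset of a Banach space at which some nonzero functional attains its maximum are dense in the boundary of the set.

\begin{Theorem}{\bf(structure of linearly stable sets).}\label{nec}
Let $\Omega\subset X$ be a closed, infinite-dimensional, nonaffine convex set with $\qri(\Omega)\ne\emp$. Suppose that $\Omega$ is linearly stable, or merely that \eqref{main} holds for all operators into Banach spaces whose kernels have dimension at most one. Then:\\[1ex]
{\rm(a)} For every $x\in\Omega\setminus\qri(\Omega)$, the cone $T(x;\Omega)$ is WLC and
\begin{equation}\label{feas}
\qri\big(T(x;\Omega)\big)\subset\cone(\Omega-x).
\end{equation}
Moreover, all proper exposed faces of $\Omega$ are finite-dimensional.\\
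{\rm(b)} The set $\Omega$ is not quasi-regular. In particular, $\ri(\Omega)=\emp$.\\
{\rm(c)} If $\Omega$ is separable, then $\Omega\setminus\qri(\Omega)$ is the union of countably many finite-dimensional exposed faces.
\end{Theorem}
{\bf Proof.} (a) The cone $T:=T(x;\Omega)$ is WLC by Theorem~\ref{ker} with $L=\{0\}$. Lemma~\ref{fiber}(a) then gives the statement on faces.

Let $v\in\qri(T)$, and let $q\colon X\to X/\R v$ be the quotient mapping. A functional that vanishes at $v$ and is maximized over $\Omega$ at $x$ is maximized over $T$ at $v$. It therefore vanishes on $T$ and is constant on $\Omega$. This shows that $qx\in\qri(q(\Omega))$, and so $x+tv\in\qri(\Omega)$ for some $t\in\R$ by \eqref{main}. Take $x^*$ that is nonconstant on $\Omega$ and maximized at $x$. Then $\la x^*,v\ra\le0$ and $t\la x^*,v\ra<0$. Hence $t>0$, which proves \eqref{feas}.

(b) There is nothing to prove if $\iri(\Omega)=\emp$. After a translation, assume that $0\in\iri(\Omega)$. Then $E:=\cone(\Omega)$ is an infinite-dimensional subspace spanned by the closed, bounded, symmetric convex set $D:=\Omega\cap(-\Omega)\cap\B$. With $D$ as its unit ball, $E$ is a Banach space continuously embedded in $X$. The set $\Omega$ is a closed neighborhood of the origin in $E$, and $\Omega\ne E$ because $\Omega$ is not affine.

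Choose a closed, separable, infinite-dimensional subspace $E_0$ of $E$ that is not contained in $\Omega$. The Minkowski gauge $g$ of $\Omega\cap E_0$ is continuous on $E_0$ and not identically zero, and $\Omega\cap E_0=\{g\le1\}$. By Mazur's theorem and homogeneity, $g$ has a G\^ateaux derivative $\ell\in E_0^*$ at some point $x$ with $g(x)=1$. Note that $\ell(x)=1$.

Since $tx\notin\Omega$ for $t>1$, we have $x\notin\iri(\Omega)$. On the other hand, if $\ell(v)<0$, then $g(x+tv)<1$ for small $t>0$. Hence $T(x;\Omega)$ contains the infinite-dimensional subspace $\ker\ell$ and is not WLC. By (a) we get $x\in\qri(\Omega)$, so $\Omega$ is not quasi-regular.

(c) By (b), the set $\Omega$ is its own boundary in its closed affine hull. Applying the Bishop--Phelps theorem in this hull shows that proper support points are dense in $\Omega$. Choose a dense sequence $\{y_j\}$ of them and proper exposed faces $G_j\ni y_j$. These faces are finite-dimensional and miss $\qri(\Omega)$. It remains to show that each $x\in\Omega\setminus\qri(\Omega)$ belongs to one of them.

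Put $T:=T(x;\Omega)$ and $v_0:=x_0-x$, where $x_0\in\qri(\Omega)$. By (Q1) we have $v_0\in\qri(T)$, and $T\setminus\qri(T)$ is the union over $m\ge1$ of the sets
\[
C_m:=\big\{v\in T\;\big|\;\exists\,x^*\in X^*:\ \|x^*\|\le m,\ x^*\le0\text{ on }T,\ \la x^*,v_0\ra=-1,\ \la x^*,v\ra=0\big\}.
\]
(This way of decomposing the support points is classical; see \cite{ph72}.) Each $C_m$ is closed by the weak$^*$ compactness of dual balls, and it is nowhere dense in $T$ by (Q2). By \eqref{feas}, the complete metric space $T$ is the union of the sets $C_m$ and the closed sets $n(\Omega-x)$, $n\ge1$. By Baire's theorem, one of the latter has interior points relative to $T$. Since $T$ is a cone, the same is true of $\Omega-x$. Thus there is an open set $O\subset X$ with
\[
\emp\ne O\cap(x+T)\subset\Omega.
\]
Choose $y_j\in O$. For small $\delta>0$, the point $z:=x+(1+\delta)(y_j-x)$ lies in $O\cap(x+T)$, and hence in $\Omega$. Since $y_j=(z+\delta x)/(1+\delta)$ belongs to the face $G_j$, we conclude that $x\in G_j$. \h

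Suppose now that $\Omega$ is weakly compact and linearly stable, and that $A$ is an operator into a Banach space. Then $A(\Omega)$ has the same two properties. By (b), it is quasi-regular only if it is finite-dimensional. This applies, in particular, to the domain of $F$ in Corollary~\ref{graph} when the graph is weakly compact.

Recall that $X$ is {\em weakly compactly generated} if it is the closed linear span of a weakly compact set. This class includes all separable and all reflexive Banach spaces.

\begin{Theorem}{\bf(spaces generated by linearly stable sets).}\label{wcg}
A nonzero Banach space $X$ is the closed affine hull of a closed linearly stable set $\Omega\ne X$ if and only if $X$ is weakly compactly generated.
\end{Theorem}
{\bf Proof.} By the Bishop--Phelps theorem, such a set $\Omega$ has a proper support point $x$. By Theorem~\ref{ker} with $L=\{0\}$, the set $T(x;\Omega)\cap\B$ is weakly compact. Its linear span contains $\Omega-x$ and is therefore dense.

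Conversely, let $X$ be weakly compactly generated. The Amir--Lindenstrauss theorem \cite{al} provides an injective weak$^*$-to-weak continuous linear mapping $X^*\to c_0(\Gamma)$. Its coordinates are evaluations at vectors $x_\gamma\in X$, whose span is dense by injectivity. Example~\ref{null} gives the required set. \h

A subset of a weakly compact convex set $K$ is a {\em James boundary} of $K$ if every $x^*\in X^*$ attains its maximum over $K$ at some point of that subset. The next proof dilates finite nets by factors tending to one. This device comes from the renorming theory of polyhedral spaces; see \cite{dfh,ha}.

\begin{Theorem}{\bf(approximation by linearly stable sets).}\label{approx}
Let $K\subset X$ be weakly compact and convex with $0\in\qri(K)$. Suppose that $K$ has a James boundary that is a countable union of norm compact sets. Then for every $\ve>0$ there is a linearly stable set $\Omega$, of the form described in Theorem~{\rm\ref{hull}}, such that
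\[
K\subset\qri(\Omega)\subset\Omega\subset(1+\ve)K.
\]
The assumption on the boundary holds if $K$ is compact, and also if $K$ is separable and linearly stable.
\end{Theorem}
{\bf Proof.} Write the boundary as the union of an increasing sequence of nonempty compact sets $K_n$. Choose a finite $n^{-2}$-net $S_n\subset K_n$ of $K_n$, and put
\[
S:=K\cup\bigcup_{n=1}^\infty\Big(1+\frac\ve n\Big)S_n,\qquad\Omega:=\overline{\co}(S).
\]
Then $K\subset\Omega\subset(1+\ve)K$. For each $n$, all but finitely many points of $S$ lie in $(1+\ve/n)K$. Hence all weak accumulation points of $S$ lie in $\bigcap_n(1+\ve/n)K=K$. In particular, $S$ is weakly closed and thus weakly compact. By Theorem~\ref{hull}, it suffices to prove that $K\subset\qri(\Omega)$.

Let $x^*$ attain its maximum $\sigma\ge0$ over $\Omega$ at a point of $K$. Then $x^*$ takes the value $\sigma$ on $K_n$ for all large $n$. For these $n$ we get
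\[
\sigma\ge\Big(1+\frac\ve n\Big)\Big(\sigma-\frac{\|x^*\|}{n^2}\Big),
\]
which forces $\sigma=0$. Since $0\in\qri(K)$, the functional $x^*$ vanishes on $K$, and hence on $\Omega$. Thus $K\subset\qri(\Omega)$ by (Q1).

A compact set is a James boundary of itself. If $K$ is separable, linearly stable, and not compact, then the faces in Theorem~\ref{nec}(c) are compact, and their union is a James boundary. \h

Every nonempty compact convex subset of $X$ is separable, so it has nonempty quasi-relative interior by \cite[Theorem~2.19]{bl}. Theorem~\ref{approx} therefore applies to it after a translation. The theorem also shows that, for separable weakly compact sets, the sufficient condition of Theorem~\ref{suff} is necessary up to an arbitrarily small dilation.

\section{Sharpness of the Conditions}

Theorem~\ref{suff} assumes that all tangent directions at a proper support point are feasible. The necessary condition \eqref{feas} gives this only for directions in the quasi-relative interior of the tangent cone. We finish by showing that linear stability lies strictly between these two sets of conditions.

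\begin{Theorem}{\bf(limitations of local conditions).}\label{sharp}
There are closed convex cones $C_1$ and $C_2$ in separable Hilbert spaces, with nonempty quasi-relative interiors, such that:\\[1ex]
{\rm(a)} $C_1$ is linearly stable, but its cone of feasible directions at some proper support point is not closed.\\
{\rm(b)} $C_2$ satisfies \eqref{main} for every operator with finite-dimensional kernel, but it is not linearly stable.
\end{Theorem}
{\bf Proof.} Let $H$ be either $\{0\}$ or $\ell^2$, and write the points of $X:=\R\times\ell^2\times H$ as $p=(s,z,w)$. Let $E$ be the dense subspace on which $\|z\|_1+\|w\|_1<\infty$. Denote by $e_j$ the unit vector of the coordinate $z_j$, and put $Z_n:=\spn\{e_1,\ldots,e_n\}$ with $Z_0:=\{0\}$. For $k,m\ge1$ and $n\ge0$, define
\begin{align*}
g_{k,m}(p)&:=2^{-k-m}\Big(\sum_{j>k}|z_j|+\|w\|_1-\frac{z_k}m\Big),\\
K_n&:=\big\{p\in X\;\big|\;g_{k,m}(p)\le s\text{ for all }k>n,\;m\ge1\big\}.
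\end{align*}
The functions $g_{k,m}$ are sublinear and lower semicontinuous, and
\begin{equation}\label{gbound}
|g_{k,m}(p)|\le2^{-k-m}\big(\|z\|_1+\|w\|_1\big).
\end{equation}
Thus the $K_n$ are increasing closed convex cones in $X$. They are contained in $E\cap\{s\ge0\}$, contain $(1,0,0)$, and satisfy $K_n+Z_n=K_n$. We take $C_1:=K_0$ for $H=\{0\}$ and $C_2:=K_0$ for $H=\ell^2$.

\medskip\noindent{\bf Step 1: Two properties of $K_n$.} The constraints with $k=n+1$ show that
\begin{equation}\label{face}
K_n\cap\{s=0\}=Z_n+[0,\infty)e_{n+1}.
\end{equation}
Next let $p\in K_n$ with $s>0$. The function $g_{k,m}$ does not depend on $z_j$ for $j<k$, and a sufficiently large value of $z_k$ makes $g_{k,m}<s$ for all $m$. By increasing $z_n,z_{n-1},\ldots,z_1$ in this order, we find
\begin{equation}\label{lift}
p'\in(p+Z_n)\cap K_0\quad\text{with}\quad g_{k,m}(p')<s\ \text{ for all }k\le n,\;m\ge1.
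\end{equation}

\noindent{\bf Step 2: Feasible directions.} A closed convex cone in $X$ is WLC if it satisfies an estimate $\|v\|\le c\sum_{i\in I}|v_i|$ for some finite set $I$ of coordinates. Any single constraint defining $K_n$ gives such an estimate, so $K_n$ is WLC.

Let $p\in K_n$ with $s>0$, and let $v\in E$ have first coordinate $s(v)$. By \eqref{gbound}, only finitely many constraints are active at $p$, and all the others hold at $p+tv$ for small $t>0$. If $p$ or $v$ has finite support, then each function $t\mapsto g_{k,m}(p+tv)$ is affine for small $t\ge0$. In that case,
\begin{equation}\label{dir}
v\in\cone(K_n-p)\iff g'_{k,m}(p;v)\le s(v)\ \text{ for all active }(k,m),
\end{equation}
where $g'_{k,m}(p;v)$ is the directional derivative. There are three cases.

If no constraint is active, then $\cone(K_n-p)=E$, and so $p\in\qri(K_n)$. This applies to $(1,0,0)$.

Suppose that $p$ has infinite support. Fix a finitely supported $v$. For $N\ge1$, choose $N$ coordinates in the support of $p$ and outside that of $v$, each of which is either a coordinate of $w$ or some $z_j$ with $j$ larger than all active indices $k$. Let $u_N$ equal ${\rm sign}(p_i)/N$ at these coordinates $i$ and zero elsewhere. For active $(k,m)$ and $M>0$, we have
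\[
g'_{k,m}(p;v-Mu_N)=g'_{k,m}(p;v)-2^{-k-m}M.
\]
Hence $v-Mu_N\in\cone(K_n-p)$ for some $M$ independent of $N$. Since $\|u_N\|=N^{-1/2}\to0$, we get $T(p;K_n)=X$, and again $p\in\qri(K_n)$.

Finally, suppose that $p$ has finite support and some constraint is active. Up to a positive factor, $g'_{k,m}(p;v)$ is the sum of $|v_i|$ over all but finitely many coordinates, plus a linear form in the remaining ones. The inequalities in \eqref{dir} therefore force $v\in E$, define a closed cone in $X$, and give an estimate of the type above. So $\cone(K_n-p)$ is WLC. It is infinite-dimensional, so it is not a subspace, and $p\notin\qri(K_n)$.

The points with $s=0$ are proper support points by (Q1). Thus $\qri(K_n)$ consists of the points of $K_n$ with $s>0$ that have infinite support or no active constraint. Combining this with \eqref{lift} yields
\begin{equation}\label{qlift}
\qri(K_n)\subset\qri(K_0)+Z_n.
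\end{equation}

\noindent{\bf Step 3: Operators violating \eqref{main}.} Let $A\colon X\to Y$ be an operator, and suppose that some $x\in K_0$ satisfies
\[
y:=Ax\in\qri\big(A(K_0)\big)\setminus A\big(\qri(K_0)\big).
\]
We claim that $Ae_j\in\R y$ for all $j$.

Let $B$ be the composition of $A$ with the quotient mapping $Y\to Y/\R y$. Then $0\in\qri(B(K_0))$ by (Q3). We also have $0\notin B(\qri(K_0))$. Indeed, if $Ap=ty$ with $p\in\qri(K_0)$, then for $c>|t|$ the point $(p+cx)/(t+c)$ lies in $\qri(K_0)$ and is mapped to $y$ by $A$.

If the claim fails, let $n+1$ be the least index with $Be_{n+1}\ne0$. The points with $s>0$ are dense in $K_n$, so \eqref{lift} gives $B(K_0)\subset B(K_n)\subset\overline{B(K_0)}$. By (Q4) and \eqref{qlift},
\[
0\in\qri\big(B(K_n)\big)\setminus B\big(\qri(K_n)\big).
\]
Take any $p\in K_n\cap\ker B$. If $s=0$, then $p\in Z_n$ by \eqref{face}, and $\cone(K_n-p)=K_n$ is WLC. If $s>0$, then $p$ falls under the last case of Step~2, and $\cone(K_n-p)$ is again WLC. This contradicts Lemma~\ref{fiber}(b) and proves the claim.

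\medskip\noindent{\bf Step 4: Conclusion.} Let $H=\{0\}$. By Step~3, an operator violating \eqref{main} has rank at most two, which is impossible by (Q5). So $C_1$ is linearly stable. The closure of $\cone(K_0-e_1)=K_0+\R e_1$ contains $K_1$ by \eqref{lift}, and hence it contains $e_2$. But $e_2\notin K_0+\R e_1$ by \eqref{face}. This proves (a).

Let $H=\ell^2$. By Step~3, an operator violating \eqref{main} has infinite-dimensional kernel. Consider the subspace $L:=\{0\}\times\ell^2\times\{0\}$, which misses $\qri(K_0)$, and identify the quotient mapping with $q(s,z,w)=(s,w)$. If $s>0$ and $w\in\ell^1$, then $(s,0,w)\in K_n$ for large $n$ by \eqref{gbound}, and so $(s,w)\in q(K_0)$ by \eqref{lift}. Hence $T(0;q(K_0))=[0,\infty)\times\ell^2$, which is not WLC. By Theorem~\ref{ker}, the cone $C_2$ is not linearly stable. This proves (b). \h

\end{document}
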